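# Instability of the Auto-bidding Characterization for an Ex-Ante Constrained Player

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni and Tang proved that incentive compatible (IC) mechanisms for an ex-ante constrained player are auto-bidding mechanisms: given one multiplier, the player acts like a quasi-linear player. We show that this reduction is very unstable. We consider one unit-demand utility maximizer who has values in $[0,1]$, has a target cost-per-action constraint, and may skip any auction. Fix the number of slots and any positive bound on the multiplier of the benchmark mechanism.

With at least two slots, repairing an error $\delta$ in the characterization costs $\Theta(1/\log(1/\delta))$ revenue in the worst case, and learning a mechanism within $\varepsilon$ of the benchmark takes $2^{\Theta(1/\varepsilon)}$ samples. With at least three slots, the menu size needed is also $2^{\Theta(1/\varepsilon)}$. Even a single slot takes $2^{\tilde\Theta(1/\sqrt\varepsilon)}$ samples. All these rates are polynomial for a quasi-linear player. We also give a three-slot prior on which every finite multiplier, and every finite menu, loses a constant amount of revenue.

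## 1 Introduction

An advertising platform often promises an advertiser that her average cost per action will stay below a target. The promise is ex-ante, so money saved in one auction can be spent in another. Ni and Tang (2022) characterize incentive compatibility under such a constraint. Apart from one degenerate case, a mechanism is IC exactly when, for some multiplier $r\ge0$, every type maximizes her utility plus $r$ times her contribution to the constraint, and the constraint holds, with equality if $r>0$.

A platform that estimates the prior from data cannot meet this equality exactly, so one wants an approximate version of the characterization. For a quasi-linear player, an incentive error $\delta$ can be repaired at a cost of $O(\sqrt\delta)$ in revenue. With a fixed number of slots, this gives sample complexity and menu size polynomial in $1/\varepsilon$. Since the characterization adds only one scalar to the quasi-linear model, one might expect polynomial bounds again.

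In this paper we show that no such bounds exist, and we find the rates that replace them. The table is for a fixed number of slots and a fixed bound $R>0$ on the multiplier of the mechanism that we repair or compete with.

| | One slot | Two or more slots |
|---|---|---|
| Cost of repairing an error $\delta$ | between $\Omega\big(\frac1{\log^2(1/\delta)}\big)$ and $O\big(\frac{\log\log(1/\delta)}{\log^2(1/\delta)}\big)$ | $\Theta\big(\frac1{\log(1/\delta)}\big)$ |
| Samples for additive loss $\varepsilon$ | between $2^{\Omega(\sqrt{1/\varepsilon})}$ and $2^{O(\sqrt{\log(1/\varepsilon)/\varepsilon})}$ | $2^{\Theta(1/\varepsilon)}$ |

With at least three slots, the menu size needed for loss $\varepsilon$ is $2^{\Theta(1/\varepsilon)}$.

Section 4 proves the lower bounds. They hold against all randomized mechanisms, with ties broken in the seller's favor. The idea is that the player spends any slack in her constraint on deviations that hurt the seller. A discount deters the cheapest deviations, but it creates more slack, which pays for the next ones. We arrange for this to happen at $\log(1/\delta)$ scales.

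Sections 5 and 6 prove the upper bounds. Section 7 turns to the degenerate case $r=\infty$, which Ni and Tang exclude by assumption when deriving their payment identity. We show that it cannot be dropped even for approximate revenue maximization.

## 2 Related works

The linear bidding formula for constrained advertisers is due to Aggarwal, Badanidiyuru and Mehta (2019). Golrezaei, Lobel and Paes Leme (2021) and Balseiro et al. (2021) study optimal auctions under return-on-investment constraints with a known prior. Golrezaei, Jaillet, Liang and Mirrokni (2021) learn a posted price against a constrained buyer at a polynomial rate. There, the value in the constraint is proportional to the value in the objective, and the seller observes the buyer's responses. We allow the two values to differ, as Ni and Tang do, and our seller observes samples of types.

For a quasi-linear buyer, the $O(\sqrt\delta)$ bound comes from a price discount attributed to Nisan (Balcan et al. 2005). Madarász and Prat (2017) use discounts against misspecified priors. Hart and Nisan (2013) and Dughmi, Han and Nisan (2014) use them to bound menu size and sample complexity. Balseiro, Besbes and Castro (2021) find sharp polynomial rates for one item under curvature assumptions. Our upper bounds build on the same discount, but have to search over its scale.

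Gonczarowski (2018) proves a polynomial menu-size lower bound for two items with bounded values. Carbajal and Mu'alem (2026) prove menu-size lower bounds under ex-post budgets as the range of values grows. We borrow the device of placing types on a circular arc from Briest et al. (2010) and Hart and Nisan (2013). We know of no earlier superpolynomial lower bound on samples or menu size for an ex-ante constrained player with bounded values and a fixed number of items.

## 3 Model

There are $m$ slots, and the outcome space is $Q=\{q\in\mathbb R^m_{\ge0}:\sum_iq_i\le1\}$. A type is a pair $(v,w)\in[0,1]^m\times[0,1]^m$ drawn from a prior $\rho$, which the player knows. Here $v_i$ is her value for slot $i$, and $w_i$ is her target cost times the action rate of that slot.

A *menu* is a compact set $M\subseteq Q\times[0,1]$ of options $(q,p)$ that contains the null option $(0,0)$. A *plan* $a$ assigns a possibly random option to each type. Its utility, slack and payment are
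$$U(a)=\mathbb E[v\cdot q-p],\qquad S(a)=\mathbb E[w\cdot q-p],\qquad P(a)=\mathbb E[p].$$
A plan is *feasible* if $S(a)\ge0$. A *best response* maximizes $U$ among feasible plans, and one exists by weak compactness. Best responses are the IC interim rules of Ni and Tang for $u=v\cdot q$, $f=w\cdot q$, $c_1=c_2=1$ and $C=0$, with nonnegative prices and the added right to skip an auction.

For $\lambda\in[0,1]$, write
$$z_\lambda=\lambda v+(1-\lambda)w,\qquad \varphi_M(z)=\max_{(q,p)\in M}(z\cdot q-p)\ge0,\qquad \mathcal L_\lambda=\lambda U+(1-\lambda)S.$$
A plan is *$\lambda$-optimal* if it maximizes $\mathcal L_\lambda$, or equivalently if $z_\lambda\cdot q-p=\varphi_M(z_\lambda)$ almost surely. The corresponding *multiplier* is $r=1/\lambda-1$. We use the characterization of Ni and Tang in the following form.

**Lemma 1.** *Every best response $a$ is $\lambda$-optimal for some $\lambda\in[0,1]$ with $(1-\lambda)S(a)=0$. If some plan has positive slack, then $\lambda>0$. Conversely, a feasible $\lambda$-optimal plan with $\lambda>0$ and $(1-\lambda)S(a)=0$ is a best response.*

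*Proof.* The convex set of pairs $(U(b),S(b))$ misses the open quadrant $(U(a),\infty)\times(0,\infty)$. Separation gives $\lambda\in[0,1]$ with $\mathcal L_\lambda(b)\le\lambda U(a)$ for all $b$. Taking $b=a$ proves the first claim. If $\lambda=0$, then $S(b)\le0$ for all $b$. For the converse, every feasible $b$ has $\lambda U(b)\le\mathcal L_\lambda(b)\le\mathcal L_\lambda(a)=\lambda U(a)$. ∎

**Definition 1.** A plan $a$ for $M$ is *$(\delta,r)$-IC* if $S(a)\ge-\delta$ and $U(b)+rS(b)\le U(a)+\delta$ for every plan $b$ for $M$.

In particular, no feasible deviation gains more than $\delta$. For $\delta=0$, these plans are the best responses with multiplier $r$.

Let $\mathrm{Rev}(M,\rho)$ be the largest payment of a best response, and let $\mathrm{OPT}(\rho)=\sup_M\mathrm{Rev}(M,\rho)$. Let $\mathrm{OPT}_R(\rho)$ be the supremum of the payment over all menus and best responses with a multiplier at most $R$. Call $M$ *$\varepsilon$-optimal* if $\mathrm{Rev}(M,\rho)\ge\mathrm{OPT}_R(\rho)-\varepsilon$. The multiplier of $M$ itself is unrestricted. For given $m$ and $R$ we study three quantities.

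- $\mathrm{Loss}(\delta)$ is the supremum of $P(a)-\mathrm{OPT}(\rho)$ over all priors, menus and $(\delta,r)$-IC plans $a$ with $r\le R$.
- $\mathrm{Samples}(\varepsilon)$ is the least number of independent samples from which some learner, for every prior, finds an $\varepsilon$-optimal menu with probability at least $2/3$.
- $\mathrm{Size}(\varepsilon)$ is the least $k$ such that every prior has an $\varepsilon$-optimal menu with at most $k$ options.

Finally, let $F(\rho)=\mathbb E[\max_iw_i]$, and call $W(a)=\mathbb E[\max_iw_i-w\cdot q]\ge0$ the *waste* of a plan. Then
$$P(a)=F(\rho)-W(a)-S(a).\tag{1}$$

## 4 Lower bounds for auto-bidding mechanisms

**Theorem 1.** *Fix $m$ and $R>0$. As $\delta,\varepsilon\to0$:*

1. *If $m=1$, then $\mathrm{Loss}(\delta)=\Omega(1/\log^2(1/\delta))$ and $\mathrm{Samples}(\varepsilon)\ge2^{\Omega(1/\sqrt\varepsilon)}$.*
2. *If $m\ge2$, then $\mathrm{Loss}(\delta)=\Omega(1/\log(1/\delta))$ and $\mathrm{Samples}(\varepsilon)\ge2^{\Omega(1/\varepsilon)}$.*
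3. *If $m\ge3$, then $\mathrm{Size}(\varepsilon)\ge2^{\Omega(1/\varepsilon)}$.*

We first isolate the properties that a hard prior needs. Fix an integer $K\ge2$ and $0<\Delta\le1/(4K)$, and put
$$\lambda_j=1-(K+1-j)\Delta,\qquad s_j=2^{j-K-2},\qquad c=1/256.$$
Then $\lambda_0\ge1/2$, the multiplier of $\lambda_0$ is at most $4K\Delta$, and $(1-\lambda_j)s_j\le\Delta$ for $j\le K$.

The *level* of $\lambda\in[0,1]$ is the largest $i\in\{1,\dots,K\}$ with $\lambda\ge\lambda_{i+1}$, or $0$ if there is none. At level $i$ we have $\lambda<\lambda_{i+2}$. Also $\lambda-\lambda_j\ge\Delta$ for $1\le j\le i$, and $\lambda_j-\lambda\ge\Delta$ for $j\ge i+3$. The level is $K$ exactly when $\lambda=1$.

**Definition 2.** A prior $\rho$ is a *$(K,\Delta)$-ladder* if (a) holds, and (b)–(d) hold for every menu $M$, every $\lambda$ with level $i$, and every $\lambda$-optimal plan $a$.

- **(a)** Some menu has a $\lambda_0$-optimal plan with $W=S=0$. Some menu has a feasible $1$-optimal plan with $P\ge F(\rho)-\Delta$.
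- **(b)** $S(a)\ge-2s_i$.
- **(c)** If $W(a)\le c\Delta$, then $\varphi_M(\mathbf 1)\ge1/4$, where $\mathbf 1=(1,\dots,1)$. If moreover $i\ge1$, then $S(a)\ge\Delta s_i/16$.
- **(d)** If $W(a)\le c\Delta$, $i=0$ and $S(a)\le0$, then for every $\lambda'$ with level $i'$, every $\lambda'$-optimal plan for $M$ has waste at least $c\Delta i'$.

**Lemma 2.** *For $m\ge2$, a $(K,\Delta)$-ladder exists for every $\Delta\le1/(4K)$.*

*Proof.* Use the following types, where $1\le j\le K$. All further coordinates are zero.

| Type | $w$ | $v$ | Probability |
|---|---|---|---|
| $H$ | $(1,\frac12)$ | $w$ | $1/2$ |
| $L$ | $(0,\frac12)$ | $w$ | $1/2-K\Delta/16\ge1/4$ |
| $A_j$ | $(1,\frac12-\lambda_js_j)$ | $w+(0,s_j)$ | $\Delta/16$ |

Type $A_j$ has $z_\lambda=(1,\frac12+x_j)$, where $x_j=(\lambda-\lambda_j)s_j$.

For (a), price the slots at $1$ and $\frac12$. Let $L$ take slot 2 and all other types take slot 1. This plan is $\lambda_0$-optimal with $W=S=0$. If the first price is lowered to $1-\Delta$, the same choices are feasible and $1$-optimal.

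Now fix $M$, $\lambda$ and $a$. Let $g(x)=\varphi_M(1,\frac12+x)$ and $y=g(0)$. The function $g$ is nonnegative, nondecreasing and convex. Let $\theta_j$ and $\theta_L$ be the expectations of $q_2$ for $A_j$ and $L$. Then $\theta_j$ is a subgradient of $g$ at $x_j$, and the slack of $A_j$ is $g(x_j)-\lambda s_j\theta_j$. Type $H$ has slack $y$, and $L$ has nonnegative slack. Hence
$$S(a)\ge\frac y2-\frac\Delta{16}\sum_js_j\theta_j,\qquad W(a)\ge\frac\Delta{32}\sum_j\theta_j+\frac{1-\theta_L}8.\tag{2}$$

For $j\ge i+3$, the intervals $[x_j,x_j/2]$ lie in $(-\infty,0)$ and have disjoint interiors. On the $j$-th interval, $g$ increases by at least $\theta_j|x_j|/2\ge\theta_j\Delta s_j/2$. Thus $\sum_{j\ge i+3}s_j\theta_j\le2y/\Delta$. Since $\sum_{j\le i+2}s_j\le8s_i$, we obtain
$$S(a)\ge\frac{3y}8-\frac{\Delta s_i}2\max_j\theta_j.\tag{3}$$
This proves (b).

Suppose $W(a)\le c\Delta$. By (2), every $\theta_j\le1/8$, and $\theta_L\ge1/2$. So $L$ accepts some option with $q_2\ge1/2$ and $p\le q_2/2$. This option gives $\varphi_M(\mathbf 1)\ge1/4$, and $g(x)\ge x/2$ for $x\ge0$. If $i\ge1$, then
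$$y\ge g(x_i)-\theta_ix_i\ge3\Delta s_i/8,$$
and (3) gives $S(a)\ge(9/64-1/16)\Delta s_i$. This proves (c).

If instead $i=0$ and $S(a)\le0$, then (3) gives $y\le\Delta s_0/6$. At level $i'$, every $1\le j\le i'$ has $x_j\ge2\Delta s_0\ge12y$. Every subgradient of $g$ at such a point is at least $(g(x_j)-y)/x_j\ge1/4$. By (2), the waste is at least $\Delta i'/128$, which proves (d). ∎

For one slot we use the standard decomposition of a menu into posted prices (Myerson 1981; Riley and Zeckhauser 1983).

**Lemma 3.** *Let $m=1$. For each menu $M$ there is a function $\pi:(0,1)\to[0,\infty]$ with the following property. If $(q,p)$ maximizes $zq-p$ over $M$, then $p=\int_0^q\pi(\ell)\,d\ell$. Moreover, $z\ge\pi(\ell)$ for $\ell<q$, and $z\le\pi(\ell)$ for $\ell\ge q$.*

*Proof.* Let $\pi$ be the right derivative of the lower convex envelope of $M$, set to $\infty$ from the largest allocation onward. The envelope vanishes at $0$. A maximizer lies on the envelope, and $z$ is a subgradient there. ∎

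A $\lambda$-optimal plan is therefore the average, over uniform $\ell$, of the plans "buy at price $\pi(\ell)$ if $q>\ell$". Each of these is $\lambda$-optimal for its posted price.

**Lemma 4.** *For $m=1$, a $(K,\Delta)$-ladder exists with $\Delta=1/(100K^2)$.*

*Proof.* Let $\beta=1/(4K)$, and use the following types, where $1\le j\le K$.

| Type | $w$ | $v$ | $z_\lambda-\frac12$ | Probability |
|---|---|---|---|---|
| $A_j$ | $\frac12+\lambda_js_j$ | $w-s_j$ | $(\lambda_j-\lambda)s_j$ | $\Delta$ |
| $B_j$ | $\frac12-\lambda_0s_j$ | $w+s_j$ | $(\lambda-\lambda_0)s_j$ | $\beta$ |
| $T$ | $1$ | $1$ | $\frac12$ | $2\sum_j(\beta\lambda_0-\Delta\lambda_j)s_j$ |
| $H$ | $\frac12$ | $\frac12$ | $0$ | the rest |

The probability of $T$ lies in $(0,\beta]$ and makes $\mathbb Ew=\frac12$. The probability of $H$ is at least $\frac12$. Selling to all types at price $\frac12$, and at price $\frac12-\Delta$, proves (a).

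Consider a $\lambda$-optimal plan for a posted price $\frac12+y$, where $\lambda$ has level $i$. Let $N$ be the probability of no sale. For finite $y$, the slack is
$$S=-\mathbb E\big[(w-\tfrac12)\mathbf 1_{\text{no sale}}\big]-y(1-N).\tag{4}$$

*Case 1: $y\le0$.* Type $T$ and all $A_j$ with $j\ge i+2$ buy. Every other type has $w-\frac12\le2s_i$. Hence $S\ge|y|(1-N)-2s_iN$.

*Case 2: $y>0$.* Type $H$ does not buy, so $N\ge\frac12$. We claim that $S\ge-s_i$. Put $\tau=\lambda-\lambda_0\le2K\Delta$. If $y>\tau s_K$, then no $B_j$ buys. Every buyer then has $w\ge z_\lambda\ge\frac12+y$, so $S\ge0$.

Otherwise $0<y\le\tau s_K$, and $T$ buys. Any $A_j$ with $j\ge i+3$ that does not buy has $\Delta s_j\le y$, so these types together contribute at least $-2y$ to (4). Therefore
$$S\ge-8\Delta s_i-3y+\beta\lambda_0\sum_{j:\,\tau s_j<y}s_j.$$
If $y>\tau s_1$, choose $j$ with $\tau s_j<y\le2\tau s_j$. Then $\beta\lambda_0s_j\ge y/(32K^2\Delta)\ge3y$. If $y\le\tau s_1$, then $3y\le12K\Delta s_i$. Either way $S\ge-(8+12K)\Delta s_i\ge-s_i$.

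Put $Z=S+4s_iN$. The two cases show that $S\ge-2s_i$ and $Z\ge0$. They also show that $Z\ge\Delta s_i$ unless $-\Delta s_i<y\le0$. In this remaining range, if $i\ge1$, type $A_i$ does not buy, so $Z\ge2s_iN\ge\Delta s_i$ again.

Now average over $\ell$ using Lemma 3. This gives (b). Since $w\ge\frac14$, the average $\bar N$ satisfies $\bar N\le4W(a)$.

Suppose $W(a)\le c\Delta$, so that $4\bar N\le\Delta/16$. Type $H$ then accepts some option with $q\ge\frac12$ and $p\le q/2$, so $\varphi_M(1)\ge\frac14$. If $i\ge1$, then $S(a)\ge\Delta s_i-\Delta s_i/16$. This proves (c).

If instead $i=0$ and $S(a)\le0$, then the average of $Z$ is at most $\Delta s_0/16$. Thus $\pi(\ell)>\frac12-\Delta s_0$ on a set of $\ell$ of measure at least $15/16$. At level $i'$, none of $A_1,\dots,A_{i'}$ buys at these prices. The waste is then at least $15\Delta i'/64$, which proves (d). ∎

The next lemma says that a ladder tolerates almost no extra slack.

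**Lemma 5.** *Let $\rho$ be a $(K,\Delta)$-ladder, let $\nu$ be a prior under which $v=w$, and let $\rho'=(1-\eta)\rho+\eta\nu$ with $0\le\eta\le\frac12$. Suppose $\mathrm{Rev}(M,\rho')\ge F(\rho')-c\Delta/2$. Then some plan for $M$ under $\rho$ satisfies the hypothesis of (d), and*
$$\varphi_M(\mathbf 1)\ge\tfrac14,\qquad \eta\,\mathbb E_\nu[\varphi_M(w)]\le2^{-K}.$$

*Proof.* Let $b$ be a best response attaining this revenue. Take $\lambda$ from Lemma 1, and let $i$ be its level. The same choices form a $\lambda$-optimal plan $a$ under $\rho$, and
$$S(b)=(1-\eta)S(a)+\eta\,\mathbb E_\nu[\varphi_M(w)].\tag{5}$$
By (1), $W(b)+S(b)\le c\Delta/2$. So $W(a)\le c\Delta$, and (c) applies.

If $i\ge1$, then $S(b)\ge\Delta s_i/32>0$. This forces $\lambda=1$ and $s_i=\frac14$, so $S(b)\ge\Delta/128$, a contradiction. Hence $i=0$ and $S(b)=0$. Now (5) gives $S(a)\le0$, and (b) gives $\eta\,\mathbb E_\nu[\varphi_M(w)]\le2s_0\le2^{-K}$. ∎

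*Proof of Theorem 1.* All three quantities are nondecreasing in $R$, so assume $R\le1$. Let $K$ be large. Take a ladder $\rho$ with $\Delta=R/(4K)$ if $m\ge2$, and with $\Delta=1/(100K^2)$ if $m=1$. The multiplier $r$ of $\lambda_0$ is at most $R$. Let $\nu$ be the point mass at $v=w=\mathbf 1$, let $\eta=2^{-K/2}$, and let $\rho'=(1-\eta)\rho+\eta\nu$.

**Loss.** Extend the first plan in (a) to $\rho'$ by giving the new type her favorite option. The result is $\lambda_0$-optimal and has slack in $[0,\eta]$, so it is $(\eta,r)$-IC. Its payment is at least $F(\rho')-\eta$. Since $\eta/4>2^{-K}$, Lemma 5 gives $\mathrm{OPT}(\rho')\le F(\rho')-c\Delta/2$. Hence $\mathrm{Loss}(\eta)\ge c\Delta/2-\eta$. Take $K=\lceil2\log_2(1/\delta)\rceil$.

Note that this plan is exactly feasible and follows an auto-bidding rule exactly. Its only defect is a slack of at most $\delta$.

**Samples.** Let $\varepsilon\le c\Delta/2$. The two plans in (a) give
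$$\mathrm{OPT}_R(\rho)=F(\rho),\qquad \mathrm{OPT}_R(\rho')\ge F(\rho')-\Delta-\eta.$$
Suppose $M$ is $\varepsilon$-optimal for $\rho$. By Lemma 5 with mixing weight zero, $\varphi_M(\mathbf 1)\ge\frac14$ and the conclusion of (d) holds for $M$.

Consider any best response to $M$ under $\rho'$, and let $i$ be the level of its $\lambda$. If $i<K/4$, then its slack is zero by Lemma 1. But (5) and (b) show that its slack is at least $\eta/4-2s_i>0$. So $i\ge K/4$, and its waste is at least $c\Delta K/8>\Delta+\eta+\varepsilon$. Thus $M$ is not $\varepsilon$-optimal for $\rho'$.

A learner must therefore distinguish $\rho$ from $\rho'$. Their $n$-fold products are within total variation distance $n\eta$, so $n\ge2^{K/2}/3$. The condition $\varepsilon\le c\Delta/2$ allows $K=\Omega(1/\varepsilon)$ if $m\ge2$, and $K=\Omega(1/\sqrt\varepsilon)$ if $m=1$.

**Size.** Let $e(\psi)=\frac12(\cos\psi,\sin\psi)$ and $I=[0.7,0.8]$. Let $\nu^\circ$ be the prior with $v=w=(0,e(\psi))$ and $\psi$ uniform on $I$. For $\psi\in I$, define the *arc option*
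$$q(\psi)=\frac{(0,\cos\psi,\sin\psi)}{\cos\psi+\sin\psi},\qquad p(\psi)=\frac1{2(\cos\psi+\sin\psi)}\ge\frac13.$$
If $\|(z_2,z_3)\|_2\le\frac12$, then $z\cdot q(\psi)\le p(\psi)$, with equality exactly when $(z_2,z_3)=e(\psi)$.

Now let $\eta=c\Delta$ and $\rho'=(1-\eta)\rho+\eta\nu^\circ$. Add the arc options to the menu with prices $1$ and $\frac12$ from Lemma 2, and give each new type her own arc option. The plan remains $\lambda_0$-optimal with zero slack. Hence $\mathrm{OPT}_R(\rho')\ge(1-\eta)F(\rho)+\eta/3$.

Let $M$ be $(\eta/12)$-optimal for $\rho'$. Its revenue is at least $(1-\eta)F(\rho)+\eta/4\ge F(\rho')-\eta/4$, so Lemma 5 gives $\mathbb E_{\nu^\circ}[\varphi_M(w)]\le2^{-K}/\eta$. Feasibility gives $P\le\mathbb E[w\cdot q]$, and therefore $\mathbb E_{\nu^\circ}[w\cdot q]\ge\frac14$. Since $w\cdot q\le\frac12$ under $\nu^\circ$, we have $w\cdot q\ge\frac18$ with $\nu^\circ$-probability at least $\frac13$. By Markov's inequality, with $\nu^\circ$-probability at least $\frac16$ the chosen option satisfies
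$$w\cdot q\ge\tfrac18\qquad\text{and}\qquad0\le w\cdot q-p\le t:=6\cdot2^{-K}/\eta.$$
For a fixed such option, $w\cdot q$ is a sinusoid in $\psi$ with amplitude at least $\frac18$. It lies in $[p,p+t]$ on a set of angles of measure $O(\sqrt t)$. So $M$ has $\Omega(t^{-1/2})=2^{\Omega(K)}$ options, and $\varepsilon\le\eta/12$ allows $K=\Omega(1/\varepsilon)$. ∎

## 5 Discounting and matching upper bounds

We measure the distance between priors by the Wasserstein-1 distance for the maximum norm on types. Using an optimal coupling, a plan under one prior can be *copied* to a prior at distance at most $\delta$. Copying preserves $P$ and changes each of $U$ and $S$ by at most $\delta$.

Let $\mathrm{Rev}_\delta(M,\rho)$ be the infimum of the payment over all best responses to $M$ under all priors within distance $\delta$ of $\rho$. Ties are thus broken against the seller. Let $M^\kappa$ be $M$ with all prices multiplied by $1-\kappa$.

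**Theorem 2.** *Let $a$ be a $(\delta,r)$-IC plan for $M$ under $\rho$, where $0<\delta\le\frac18$. For some $\kappa\in[0,1)$,*
$$\mathrm{Rev}_\delta(M^\kappa,\rho)\ge P(a)-O\Big(\frac{\ln(1+r)}{\ln(1/\delta)}+\delta^{1/3}\Big),$$
*with an absolute implied constant. Consequently, for fixed $m$ and $R$, $\mathrm{Loss}(\delta)=O(1/\log(1/\delta))$, and both $\mathrm{Samples}(\varepsilon)$ and $\mathrm{Size}(\varepsilon)$ are at most $2^{O(1/\varepsilon)}$.*

The proof doubles the discount repeatedly. Each failure lowers an upper bound on the multiplier, which cannot become negative.

**Lemma 6.** *Let $a$ be $(\delta,r)$-IC for $M$, with $\delta>0$. Let $0<\varepsilon\le1$, let $J\ge0$ be an integer, and put $\xi_j=2^{j+2}\delta/\varepsilon$. At least one of the following holds.*

1. *$\mathrm{Rev}_\delta(M^\kappa,\rho)\ge P(a)-\varepsilon-2\xi_J$ for some $\kappa\in[0,1)$.*
2. *The plan $a$ is $(2(1+r)\xi_J,\,r')$-IC for some $r'\ge0$ with $1+r'\le(1+r)(1-\varepsilon/4)^J$.*

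*Proof.* Suppose the first statement fails, and write $P=P(a)$. Then $P>2\xi_J$, so $\kappa_j=(\xi_j+2\delta)/P<1$ for $0\le j\le J$. We evaluate $U$, $S$ and $P$ at undiscounted prices throughout.

We have $(1-\kappa_j)(1-\varepsilon)P\ge P-\varepsilon-2\xi_J$. So for each $j$ there are a prior $\rho_j$ within $\delta$ of $\rho$ and a best response $b_j$ to $M^{\kappa_j}$ under $\rho_j$ with $P(b_j)\le(1-\varepsilon)P$.

The copy of $a$ under $\rho_j$ has discounted slack at least $\kappa_jP-2\delta=\xi_j>0$. By Lemma 1, $b_j$ has a finite multiplier $r_j$. Put $V_j=U(b_j)+\kappa_jP(b_j)-U(a)$. Every plan $b$ under $\rho_j$ satisfies
$$U(b)+\kappa_jP(b)+r_j\big(S(b)+\kappa_jP(b)\big)\le U(a)+V_j.\tag{6}$$
Applying (6) to the copy of $a$ gives $(1+r_j)\xi_j\le V_j$.

Next, copy $b_{j+1}$ to $\rho_j$ and reduce its discount to $\kappa_j$. Its discounted utility and slack each fall by at most
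$$2\delta+(\kappa_{j+1}-\kappa_j)P(b_{j+1})\le2\delta+(1-\varepsilon)\xi_j\le(1-\varepsilon/2)\xi_j.$$
So (6) gives
$$V_{j+1}\le V_j+(1+r_j)(1-\varepsilon/2)\xi_j\le(2-\varepsilon/2)V_j.$$

Finally, copy $b_0$ to $\rho$ and apply Definition 1. Since $S(b_0)\ge-\kappa_0P(b_0)$,
$$V_0\le(1+r)\big(\kappa_0P(b_0)+2\delta\big)\le(1+r)\big((1-\varepsilon)\xi_0+4\delta\big)=(1+r)\xi_0.$$
Combining these bounds gives $1+r_J\le V_J/\xi_J\le(1+r)(1-\varepsilon/4)^J$.

Copy any plan $b$ from $\rho$ to $\rho_J$. By (6) and $P(b)\ge0$,
$$U(b)+r_JS(b)\le U(a)+V_J+(1+r_J)\delta\le U(a)+2(1+r)\xi_J.$$
The second statement holds with $r'=r_J$. ∎

*Proof of Theorem 2.* Take $J=\lfloor\frac13\log_2(1/\delta)\rfloor$ and $\varepsilon=\delta^{1/3}+4\ln(1+r)/J$. If $\varepsilon>1$, the bound is trivial. Otherwise $(1+r)(1-\varepsilon/4)^J<1$, so the first statement of Lemma 6 holds, with $\xi_J\le4\delta^{1/3}$. This proves the displayed bound and the bound on $\mathrm{Loss}$.

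Now fix a target accuracy $\varepsilon$. Choose $\delta=2^{-O(1/\varepsilon)}$, at most $\varepsilon/3$, so that the displayed loss is at most $\varepsilon/3$ for all $r\le R$. Take a menu $M$ and a best response $a$ with multiplier $r\le R$ and $P(a)\ge\mathrm{OPT}_R(\rho)-\varepsilon/3$.

For $\mathrm{Size}$, replace $M$ by a subset that is a $\delta$-net in $\ell_1$ and contains the null option. It needs only $O(m/\delta)^{m+1}$ options. Rounding $a$ to the net changes $U$, $S$ and $P$ by at most $\delta$, so the rounded plan is $(\delta,r)$-IC. A suitable discount of the net is then $\varepsilon$-optimal.

For $\mathrm{Samples}$, round the samples to a grid of side $\delta/4$. With $(1/\delta)^{O(m)}$ samples, their empirical distribution $\hat\rho$ is within $\delta/2$ of $\rho$ with probability at least $2/3$. Output a menu $\hat M$ that maximizes $\mathrm{Rev}_{\delta/2}(\cdot,\hat\rho)$ up to $\varepsilon/3$. On that event,
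$$\mathrm{Rev}(\hat M,\rho)\ge\mathrm{Rev}_{\delta/2}(\hat M,\hat\rho)\ge\sup_\kappa\mathrm{Rev}_\delta(M^\kappa,\rho)-\varepsilon/3\ge\mathrm{OPT}_R(\rho)-\varepsilon.\qquad∎$$

## 6 Single-slot model

With one slot the seller can do better than Theorem 2, and the first part of Theorem 1 is nearly tight.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $m=1$, $0<\varepsilon\le\frac19$ and*
$$\ln(1/\delta)\ge C_0\Big(\ln(1+r)+\sqrt{\varepsilon^{-1}\ln(1/\varepsilon)}\Big).$$
*For every $(\delta,r)$-IC plan $a$ under $\rho$, some menu $M'$ has $\mathrm{Rev}_\delta(M',\rho)\ge P(a)-9\varepsilon$. Consequently, for $m=1$ and fixed $R$,*
$$\mathrm{Loss}(\delta)=O\Big(\frac{\log\log(1/\delta)}{\log^2(1/\delta)}\Big),\qquad\mathrm{Samples}(\varepsilon)\le2^{O(\sqrt{\log(1/\varepsilon)/\varepsilon})}.$$

The additional tool is a second menu, used with small probability, that absorbs the slack created by a discount.

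**Lemma 7.** *Let $a$ be $(\delta',1/\lambda-1)$-IC for $M$, where $0<\lambda\le1$ and $0<\delta\le\delta'\le\varepsilon^2$. Suppose a menu $\tilde M$ has a plan $b$ that maximizes $\mathcal L_\lambda$ up to $2\delta'$ and has $S(b)\le-\delta'/\varepsilon^2$. Then some menu $M'$ has $\mathrm{Rev}_\delta(M',\rho)\ge P(a)-8\varepsilon$.*

*Proof.* We may assume $P=P(a)>8\varepsilon$. Put
$$B=-S(b),\qquad\kappa=\delta'/\varepsilon,\qquad\alpha=\frac{\kappa P-2\delta'}{\kappa P+B}.$$
Then $\kappa,\alpha\in(0,\varepsilon]$ and $\alpha B=(1-\alpha)\kappa P-2\delta'$. Let $M'$ be the Minkowski sum $(1-\alpha)M^\kappa+\alpha\tilde M$.

Combining $a$ and $b$ gives a plan $a'$ for $M'$ with slack at least $\delta'$. Its copy is feasible under any prior within $\delta$ of $\rho$, so a best response under that prior has utility at least $U(a')-\delta$. Copy this best response back to $\rho$, where its value of $\mathcal L_\lambda$ is at least $\lambda U(a')-2\delta$. Split it into a plan $a^*$ for $M$ and a plan $b^*$ for $\tilde M$. Then
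$$(1-\alpha)\big(\mathcal L_\lambda(a^*)+\kappa P(a^*)\big)+\alpha\mathcal L_\lambda(b^*)\ge\lambda(1-\alpha)\big(U(a)+\kappa P\big)+\lambda\alpha U(b)-2\delta.$$
By assumption, $\mathcal L_\lambda(a^*)\le\lambda U(a)+\delta'$ and $\mathcal L_\lambda(b^*)\le\lambda U(b)-(1-\lambda)B+2\delta'$. Hence
$$(1-\alpha)\kappa P(a^*)\ge\lambda(1-\alpha)\kappa P+(1-\lambda)\alpha B-4\delta'\ge(1-\alpha)\kappa P-6\delta'.$$
The revenue is at least $(1-\kappa)(1-\alpha)P(a^*)\ge P-8\varepsilon$. ∎

*Proof of Theorem 3.* Let $M$ be the menu of $a$, and suppose that no suitable $M'$ exists. Then $P(a)>9\varepsilon$. With $\xi_J$ as in Lemma 6, put
$$\gamma=\sqrt{\varepsilon\ln(1/\varepsilon)},\quad J=\lceil4\gamma/\varepsilon\rceil,\quad\delta'=2(1+r)\xi_J,\quad\zeta=6\delta'/\varepsilon^2,\quad t=\zeta\varepsilon^{-2/\gamma}.$$
We have $\varepsilon\le\gamma\le1$ and $1/\varepsilon\le\varepsilon^{-1/\gamma}=e^{\gamma/\varepsilon}$. A sufficiently large $C_0$ therefore ensures
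$$t\le\frac{\gamma\varepsilon^2}{2(1+r)}.\tag{7}$$

**Two multipliers.** The first statement of Lemma 6 fails, so the second holds, with $1+r'\le(1+r)/(1+\gamma)$. Put $\lambda_-=1/(1+r)$ and $\lambda=(1+\gamma)\lambda_-\le1$. Definition 1 is linear in the multiplier, so $a$ is $(\delta',1/\lambda-1)$-IC. Also $r\ge\gamma$, and taking $b=a$ in Definition 1 gives $\gamma S(a)\le\delta$.

For the option $(q,p)$ chosen by $a$, define
$$X=z_\lambda q-p,\qquad X_-=z_{\lambda_-}q-p,\qquad Y=\varphi_M(z_{\lambda_-}).$$
The regrets $G=\varphi_M(z_\lambda)-X$ and $G_-=Y-X_-$ are nonnegative. By Definition 1, each has expectation at most $2\delta'$. We also have the identity
$$\gamma(wq-p)=(1+\gamma)X_--X.\tag{8}$$

**Entry fees.** For $\tau>0$, let $\tilde M$ be $M$ with every non-null price raised by $\tau$, discarding options priced above $1$. Let $b$ follow $a$ when $X>\tau$, and take the null option otherwise. Since $\varphi_{\tilde M}\le(\varphi_M-\tau)^+$, this plan maximizes $\mathcal L_\lambda$ up to $2\delta'$. The conclusion of Lemma 7 fails by our supposition, so
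$$S(b)=S(a)-\mathbb E[(wq-p)\mathbf 1_{X\le\tau}]-\tau\Pr[X>\tau]\ge-\delta'/\varepsilon^2.$$
Multiply by $\gamma$ and substitute (8) and $X_-=Y-G_-$. Adding $\tau\Pr[X>\tau]$ to both sides gives
$$\mathbb E[Y\mathbf 1_{X\le\tau}]+(1+\gamma)\tau\Pr[X>\tau]\le h(\tau):=\zeta+\mathbb E[\min(X^+,\tau)].\tag{9}$$
Since $h'(\tau)=\Pr[X>\tau]$ almost everywhere, (9) shows that $h(\tau)\tau^{-1/(1+\gamma)}$ is nonincreasing. As $h(\zeta)\le2\zeta$,
$$h(t)\le2t(\zeta/t)^{\gamma/(1+\gamma)}\le2\varepsilon t.$$
By (9) and Markov's inequality, $\Pr[X>t\text{ or }Y>t]\le2\varepsilon$. Also $\Pr[G+G_->t]\le4\delta'/t\le\varepsilon$. So with probability at least $1-3\varepsilon$, each of $|X|$, $|X_-|$ and $G$ is at most $t$. On this event, (7) gives
$$|v-w|\,q=\frac{|X-X_-|}{\gamma\lambda_-}\le\varepsilon^2.$$

**A posted price.** Let $y=\min(v,w)+2\varepsilon$, and let $(q^*,p^*)$ maximize $yq^*-p^*$ over $M$. We claim that $p\le p^*+2\varepsilon$ on the event above.

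If $q<\varepsilon$, then $p=z_\lambda q-X\le2\varepsilon$. Otherwise $|v-w|\le\varepsilon$, so $y\ge z_\lambda+\varepsilon$. We have
$$y(q-q^*)\le p-p^*\le z_\lambda(q-q^*)+G.$$
Thus $q-q^*\le G/\varepsilon$ and $p-p^*\le G/\varepsilon+G\le2\varepsilon$, as claimed.

It follows that $\mathbb Ep^*\ge P(a)-5\varepsilon>4\varepsilon$. By Lemma 3, some price $\pi$ has $\pi\Pr[y\ge\pi]\ge\mathbb Ep^*$, and necessarily $\pi\in(3\varepsilon,1+2\varepsilon]$. Post the price $\pi-3\varepsilon$.

Under any prior within $\delta$ of $\rho$, both $v$ and $w$ exceed this price with probability at least $\Pr[y\ge\pi]-\delta/\varepsilon$. By Lemma 1, these types buy in every best response. The revenue is at least $\mathbb Ep^*-4\varepsilon\ge P(a)-9\varepsilon$, a contradiction.

The bounds on $\mathrm{Loss}$ and $\mathrm{Samples}$ follow as in the proof of Theorem 2. ∎

## 7 Mechanisms without a finite multiplier

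The characterization of Ni and Tang has a separate case, $\lambda=0$, in which every type maximizes her contribution to the constraint. One might hope that its revenue can be approached with large finite multipliers. The following theorem rules this out.

**Theorem 4.** *For $m=3$ there are a prior $\rho$ and a constant $\varepsilon_0>0$ such that $\mathrm{OPT}_R(\rho)\le\mathrm{OPT}(\rho)-\varepsilon_0$ for every finite $R$, and $\mathrm{Rev}(M,\rho)\le\mathrm{OPT}(\rho)-\varepsilon_0$ for every finite or countable menu $M$.*

*Proof.* Let $e(\psi)$ and $I$ be as in the proof of Theorem 1, and let $e'$ be the derivative of $e$. Put $\mu=1/2000$ and $\eta=10^{-5}$. The prior has three families of types, with $\psi$ uniform in each.

| Family | Range of $\psi$ | $w$ | $v$ | Probability |
|---|---|---|---|---|
| $L$ | $I=[0.7,0.8]$ | $(0,e(\psi))$ | $w$ | $\eta$ |
| $A$ | $[0.6,0.8]$ | $(1,e(\psi))$ | $w+(0,e'(\psi)/10)$ | $\mu$ |
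| $H$ | $[0.6,1]$ | $(1,e(\psi))$ | $w$ | $1-\mu-\eta$ |

Offer slot 1 at price $1$, together with the arc options. Every type has $w\cdot q\le p$ for every option. Equality implies $v\cdot q=p$, because $e'(\psi)$ is orthogonal to $e(\psi)$. So all feasible plans have zero utility and are best responses. Giving $L$ the arc options and everyone else slot 1 shows that $\mathrm{OPT}(\rho)\ge1-2\eta/3$.

Now take any menu $M$ and any best response with $P\ge1-3\eta/4$. Let $\lambda$ be any value as in Lemma 1. We show that $\lambda=0$ and that $M$ is uncountable. This proves the theorem with $\varepsilon_0=\eta/12$.

Since $F(\rho)\le1-\eta/2$, (1) gives $W+S\le\eta/4$. Feasibility gives $\mathbb E[w\cdot q\mid L]\ge\frac14$, so $w\cdot q\ge\frac18$ with probability at least $\frac13$ in family $L$. Hence there is a set $\Psi\subseteq I$ of measure at least $1/30$ such that each $\psi\in\Psi$ has an option in $M$ with
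$$(0,e(\psi))\cdot q\ge\max(p,\tfrac18).\tag{10}$$
Let $\theta(\psi)$ be the expectation of $q_2+q_3$ for the type of family $A$ with angle $\psi$. Her waste is at least $\theta(\psi)/2$. So $\theta$ has average at most $\eta/(2\mu)=1/100$, and $\int_{0.6}^{0.8}\theta\le1/500$.

Put $t=\lambda/10$, $\tau=\sqrt{1+t^2}-1$ and $y(\psi)=\varphi_M(1,e(\psi))$. Let $\bar y$ be the average of $y$ on $[0.6,1]$, which is the average slack in family $H$. A type in family $A$ has
$$z_\lambda=(1,(1+\tau)e(\psi')),\qquad\psi'=\psi+\arctan t.$$
If $\psi'\in\Psi$, then (10) gives $\varphi_M(z_\lambda)\ge\tau/8$. Evaluating her chosen option at $(1,e(\psi'))$ gives $y(\psi')\ge\tau/8-\tau\theta(\psi)/2$. The angles $\psi'$ cover $I$, so
$$0.4\,\bar y\ge\tau\Big(\frac1{240}-\frac1{1000}\Big),\qquad\text{and hence}\qquad\bar y\ge\tau/160.$$

The slack of the same type satisfies
$$w\cdot q-p=2\varphi_M(z_\lambda)-\big((2z_\lambda-w)\cdot q-p\big)\ge-\varphi_M(2z_\lambda-w).$$
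Here $2z_\lambda-w=(1,\sqrt{1+4t^2}\,e(\psi+\arctan2t))$, and $\sqrt{1+4t^2}-1\le4\tau$. Her slack is therefore at least $-y(\psi+\arctan2t)-2\tau$. These shifted angles fill half of $[0.6,1]$, so the average slack in family $A$ is at least $-2\bar y-2\tau\ge-322\bar y$. Family $L$ has nonnegative slack. Altogether,
$$S\ge\bar y/2-322\mu\bar y\ge\bar y/4\ge\tau/640.$$
If $0<\lambda<1$, this contradicts $S=0$. If $\lambda=1$, then $\tau>1/250$, which contradicts $S\le\eta/4$. Hence $\lambda=0$.

It follows that $\mathbb E[\varphi_M(w)]=S=0$. For almost every $\psi\in\Psi$, the option in (10) therefore satisfies $(0,e(\psi))\cdot q=p\ge\frac18$. One option satisfies this for at most two angles, so $M$ is uncountable. ∎
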